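# Optimal Uncertainty Quantification for Low-Rank Matrix Completion With Unknown Noise and O(n) Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the entries of a partially observed low-rank matrix rest on Gaussian approximations, which need the number of observations per row to diverge. We show that optimal uncertainty quantification needs neither a Gaussian limit nor a consistent estimator. It is enough that the singular spaces can be estimated with non-vanishing correlation. A procedure with a sufficiently rich prior then recovers the entrywise posterior distributions of an oracle that knows the whole generative model. This solves the coverage rate maximization problem of Farias, Li and Peng (2022). For a given budget on total length, the procedure covers almost as many noiseless entries as any method that knows the model and sees a $1-\epsilon$ fraction of the data. For count data, this holds with $O(n)$ observed entries and unknown heterogeneous noise. The procedure requires posterior sampling. We also give a certificate, computable in time linear in the size of the matrix, for the coverage rate of arbitrary black-box intervals.

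## 1. Introduction

| Approach | Observed entries | Target | Guarantee |
|---|---|---|---|
| Gaussian approximation | $n\,\mathrm{polylog}(n)$ | Noiseless entry | Coverage of a given entry |
| Conformal prediction | Any number | Noisy entry | Average coverage |
| This paper | $O(n)$ | Noiseless entry | Coverage rate, optimal for the length budget |

*Table 1: Guarantees for an $n\times n$ matrix of fixed rank. Section 4 gives the conditions.*

In low-rank matrix completion, a fraction $p$ of the entries of an $m\times n$ matrix $M^*$ is observed with noise, and the task is to infer the whole matrix. Chen et al. (2019) proved that a de-biased estimator has asymptotically Gaussian entries. Farias et al. (2022) extended this to the heterogeneous noise found in sales and click data.

The latter paper also proposed a yardstick for uncertainty quantification, called *coverage rate maximization*. One assigns an interval to each entry, subject to a budget on the total length, and tries to cover as many entries of $M^*$ as possible. The authors allocated the budget greedily under their Gaussian approximation and evaluated the result empirically.

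Two obstacles separate that approach from a solution. First, the approximation requires $np\gtrsim\log^6 n$ in its typical scaling, whereas a customer of an online platform often contributes only a few observations. When $np$ is bounded, entries generally cannot be estimated consistently and errors are not Gaussian. Second, the best intervals depend on the full noise distribution and on the distribution of the latent factors. Both are unknown.

**Beyond Gaussian Approximation:** We overcome both obstacles under one structural condition, *weak recovery*: some estimator has non-vanishing correlation with all $r$ singular directions. Generic matrices satisfy this at every constant value of $np$, however small.

1. We recover the oracle's posterior distribution of the entries, at resolution finer than any fixed multiple of $1/\sqrt{np}$ (Theorem 1).
2. We attain the oracle's coverage rate at every budget of that order or larger (Theorem 2).
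3. We certify the coverage rate of any black-box intervals from a small noisy holdout, assuming only bounded second moments (Theorem 3).

Without weak recovery, matching the oracle can be impossible (Proposition 3).

Estimating the model and plugging it in does not by itself give these results. Posteriors in sparse low-rank models have phase transitions, and an $o(1)$ error per observation can change the likelihood by a diverging factor. Our proof does not analyze the posterior, and so needs no correlation decay or message-passing description of it.

**Related Work:** Three lines of work are relevant. The first is *inference for matrix completion*. Beyond the papers above, see Xia and Yuan (2021) for linear forms and Huang and Gu (2026) for generalized factor models. Gaussian limits of this kind concern the regime $np\to\infty$. Conformal methods (Gui et al., 2023) work at any sampling rate, but they cover the noisy observation rather than $M^*_{ij}$.

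The second is *Bayes and empirical Bayes methods for matrices* (Salakhutdinov and Mnih, 2008; Wu et al., 2025; Matsuda, 2026). Our oracle benchmark goes back to Robbins (1951). The closest optimality result is that of Zhong et al. (2022), who match oracle approximate message passing for a fully observed matrix with homogeneous Gaussian noise. We compete with all procedures, and we recover entire entrywise distributions. Armstrong et al. (2022) and Xie (2026) study empirical Bayes intervals in sequence models.

The third is *estimation at bounded degree*. Bordenave et al. (2020) establish weak recovery for very sparse matrix completion. Bickel et al. (2011) and Abbe et al. (2020) learn network models from subgraph counts. Abbe et al. use weighted star counts on held-out edges to estimate moments of the latent factors. Our Lemma 1 can be read as a generating-function version of that idea, valid for general noise and growing degree. These papers do not address entrywise posteriors or coverage.

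Several tools are borrowed. Combining exponentially powerful tests with a Kullback–Leibler bound is due to Schwartz (1965). Averaging posteriors over nested samples appears in Barron (1987). Randomizing the sample size to stabilize a posterior is in the spirit of Montanari (2008). The product in Lemma 1 is the one McLeish (1974) used to prove central limit theorems. Identity (2) is classical, and Zhu (2019) uses a related rank-one identity for inference.

**Notation:** We write $|\cdot|$ for the Euclidean norm and for the length of an interval, $\|\cdot\|$ for the spectral norm, and $\sigma_k(\cdot)$ for the $k$th singular value. For functions, $\|\cdot\|_1$ is the $L^1$ norm. The constant hidden in $\gtrsim$ may be any fixed positive number. Limits are taken as $n\to\infty$.

## 2. Model

Fix a rank $r$, a scale $L$, and constants $\gamma\ge1$ and $\epsilon\in(0,1/2]$. Let $m\le n\le\gamma m$. An *instance* $\theta$ specifies the distribution of each entry of a random matrix $O\in\mathbb R^{m\times n}$. Its mean is $M^*=U^*\Sigma^*V^{*\top}$, and $\sigma_{\min}=\sigma_r(M^*)$. We observe $O$ on a set $\Omega$.

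**Assumption 1 (Uniform Sampling).** Entries belong to $\Omega$ independently of each other and of $O$, with a known probability $p\to0$.

We attach i.i.d. uniform time stamps $t_{ij}\in[0,1]$ to the entries, so that $\Omega=\{t_{ij}\le p\}$. The statistician can simulate the stamps of the observed entries. For $s\le p$, let $D_s$ consist of the positions, stamps and values of the entries with $t_{ij}\le s$.

**Assumption 2 (Independent Heterogeneous Noise).** The instance lies in the set $\Theta$ of instances with independent entries, $\mathbb E\,O_{ij}^2\le L^2$, and $\operatorname{rank}M^*\le r$.

The instance is drawn from an unknown distribution $\pi$ on $\Theta$, which we call the *environment*. The *oracle* knows $\pi$. Fixed matrices are included by shuffling their rows and columns (Example 2 below).

For $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns, define
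$$\rho(U,V)=\min\Big\{\sigma_r(U^\top U^*),\ \sigma_r(V^\top V^*),\ \frac{\sigma_{\min}}{L\sqrt{n/p}}\Big\}.$$

**Assumption 3 (Weak Recovery).** There exist functions $U,V$ of $D_{(1-\epsilon)p}$ such that $1/\rho(U,V)=O_P(1)$.

These functions may depend on $\pi$. Algorithm 1 does not need to know them.

The statistician chooses a working prior $\Pi$ on $\Theta$. Let $P_\pi$ and $P_\Pi$ be the laws of $D_p$ when $\theta\sim\pi$ and $\theta\sim\Pi$.

**Assumption 4 (Rich Prior).** $\mathrm{KL}(P_\pi\|P_\Pi)=o(n)$.

This allows $P_\pi$ and $P_\Pi$ to be asymptotically singular. Section 4 gives single priors that satisfy it for whole nonparametric classes of environments.

For a system of closed intervals $I=(I_{ij})$, let
$$\operatorname{cov}(I)=\frac1{mn}\sum_{ij}\mathbf 1\{M^*_{ij}\in I_{ij}\},\qquad \operatorname{len}(I)=\frac1{mn}\sum_{ij}|I_{ij}|.$$
Coverage rate maximization asks us to maximize $\operatorname{cov}(I)$ subject to $\operatorname{len}(I)\le\ell$.

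## 3. Algorithm

> **Algorithm 1: Nested Posterior Sampling**
>
> **Input:** the data, the prior $\Pi$, and an integer $T$.
>
> 1. **Subsample:** Set $s_k=(1-\epsilon)p+\dfrac{k\epsilon p}{T^2+1}$ for $0\le k\le T^2+1$.
> 2. **Choose a window:** Draw $N$ uniformly from $\{T,2T,\dots,T^2\}$.
> 3. **Sample:** For $k=N-T+1,\dots,N$, independently draw an instance from the posterior $\Pi(\cdot\mid D_{s_k})$. Let $M^{(k)}$ be its mean matrix.
>
> **Output:** for each entry, the distribution $\hat\mu_{ij}=\frac1T\sum_k\delta_{M^{(k)}_{ij}}$.

The reason for using a different subsample for each draw is as follows. Since $\Pi\ne\pi$, a draw may be biased. We will show that it nevertheless passes any coverage test that was fixed before its last few observations arrived. The errors of earlier draws define such tests. The errors of different draws are therefore asymptotically orthogonal, and they cancel in the average.

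## 4. Results

For a signed measure $\nu$ on $\mathbb R$, let
$$\|\nu\|_h^2=\frac1h\int\nu([x,x+h])^2\,dx.$$
This norm compares distributions at resolution $h$. A point mass has norm one. Let $\mu^{\rm or}_{ij}$ be the oracle's posterior distribution of $M^*_{ij}$ given $D_{s_N}$, the data that the algorithm used.

**Theorem 1.** *Under Assumptions 1–4, for every fixed $T$ and every sequence $h\gtrsim L/\sqrt{np}$,*
$$\limsup\ \mathbb E\,\frac1{mn}\sum_{ij}\big\|\hat\mu_{ij}-\mu^{\rm or}_{ij}\big\|_h^2\le\frac6T.$$

For comparison, the corresponding bound for $T$ exact draws from the oracle's own posterior is $1/T$. The scale $L/\sqrt{np}$ is that of the standard errors of Farias et al. (2022) in their typical scaling.

**Coverage Rate Maximization:** Given a budget $\ell$ and $T\ge64$, set $w=T^{-1/3}$ and $h=w\ell$. Write $I^+$ for the system $I$ with each interval extended by $h$ at both ends. Let
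$$\hat c(I)=\frac1{mn}\sum_{ij}\hat\mu_{ij}(I_{ij})$$
be the predicted coverage rate. We construct $\hat I$ in two steps.

1. Let $J$ maximize $\hat c(J)$ subject to $\operatorname{len}(J)\le\ell+2h$. This is a knapsack problem with small integer values, solvable in polynomial time.
2. Take $J^+$ and shrink its $\lceil4wmn\rceil$ longest intervals to points.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\ell\gtrsim L/\sqrt{np}$.*

*(a) Calibration. Let $I$ be any system with $\operatorname{len}(I)\le\ell+2h$, chosen using $N$, $D_{s_N}$, $\hat\mu$ and independent randomness. Then*
$$\limsup\mathbb E\big[\hat c(I)-\operatorname{cov}(I^+)\big]_+\le\sqrt{12}\,w,\qquad \limsup\mathbb E\big[\operatorname{cov}(I)-\hat c(I^+)\big]_+\le\sqrt{12}\,w.$$

*(b) Optimality. We always have $\operatorname{len}(\hat I)\le\ell$. Let $I^\circ$ be any procedure with $\operatorname{len}(I^\circ)\le\ell$ that observes $D_{(1-\epsilon)p}$. It may know $\pi$ and use unlimited computation. Then*
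$$\limsup\mathbb E\big[\operatorname{cov}(I^\circ)-\operatorname{cov}(\hat I)\big]_+\le11\,T^{-1/3}.$$

We now verify the assumptions in three classes of environments.

*1. Unknown Count Noise.* Rows and columns have independent uniform latent positions $x_i,y_j\in[0,1]$, and $O_{ij}\sim W(\cdot\mid x_i,y_j)$. Here $W$ is any fixed measurable kernel on $\mathbb Z$ with second moments at most $L^2$, whose mean is $\sum_{k\le r}u_k(x)v_k(y)$ for bounded $u_k,v_k$. The noise may be overdispersed or zero-inflated, and may depend arbitrarily on the positions. We take $np=O(1)$.

*2. Poisson or Binary Noise With a Fixed Matrix.* Take any rank-$r$ matrix with entries in a known compact subinterval of $(0,\infty)$ for Poisson noise, or of $(0,1)$ for binary noise. Let $\pi$ shuffle its rows and columns uniformly, which the statistician can enforce. The oracle then knows $M^*$ up to relabeling. We take $1\lesssim np\ll n^{2/r}$ and $L$ a large enough constant.

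*3. Random Factors at Any Sampling Rate.* Let $M^*_{ij}=x_i^\top y_j$, where the $x_i$ and the $y_j$ are independent samples from two unknown bounded densities on a known cube. The law of $O_{ij}$ is a known function of $M^*_{ij}$, with second moment at most $L^2$. Any $p\to0$ is allowed.

**Proposition 1.** *For each of the three classes, there is one sequence of priors $\Pi$ that satisfies Assumption 4 for every environment in the class.*

**Proposition 2.** *Assumption 3 holds if either of the following holds with probability tending to one.*

*(i) $\sigma_{\min}\ge60L\sqrt{n/p}$.*

*(ii) $np\gtrsim1$ and, for every $k\le r$,*
$$\sigma_k(M^*)-\sigma_{k+1}(M^*)\gtrsim L\sqrt{mn},\qquad |\mathbf 1^\top U^*_{\cdot k}|\gtrsim\sqrt m.$$

*In case (ii), $U$ and $V$ are computable in polynomial time.*

In Example 1, the law of large numbers gives the conditions on $M^*$ in (ii) whenever the mean kernel has $r$ distinct nonzero singular values and none of the corresponding left singular functions has mean zero. Thus, **for every $d>0$, a single procedure that sees about $dn$ counts matches the oracle for every such kernel**, in the sense of Theorems 1 and 2. In Example 2 with $r=1$, condition (ii) always holds.

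**Empirical Inference:** Posterior sampling may be expensive. The next result is computationally efficient, uses no prior, and holds for each fixed instance. For an array $f$ of functions $f_{ij}:\mathbb R\to[0,1]$, let
$$F(f,M)=\frac1{mn}\sum_{ij}f_{ij}(M_{ij}).$$

**Theorem 3.** *Fix $\delta,\rho_0\in(0,1)$. There are $c,C,p_0>0$, depending only on $r,\gamma,\epsilon,\delta,\rho_0$, with the following property. Let $p\le p_0$ and $s\le(1-\epsilon)p$. Let $U,V,f$ be functions of $D_s$ and independent randomness, where each $f_{ij}$ is $\sqrt{np}/(\delta L)$-Lipschitz. From these and $D_{s+\epsilon p}$, one can compute a number $\underline F$ with $O(mn)$ operations and evaluations of $f$. For every $\theta\in\Theta$, with probability at least $1-Ce^{-cn}$,*

1. *$\underline F\le F(f,M^*)$, and*
2. *if $\rho(U,V)\ge\rho_0$, then $\underline F\ge F(f,M^*)-\delta$.*

Applying the theorem to $1-f$ gives a matching upper bound $\overline F$. Validity does not depend on the quality of $U$ and $V$, on incoherence, or on signal strength.

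To certify intervals $I_{ij}=[l_{ij},u_{ij}]$, use
$$f^I_{ij}(y)=h^{-1}\big|[y-h,y]\cap[l_{ij}-h,u_{ij}]\big|.\tag{1}$$
This function is $1/h$-Lipschitz and lies between the indicators of $I_{ij}$ and $I^+_{ij}$.

The certificate can also be optimized. Suppose that each row and each column receives one of $K$ labels, computed from $D_{(1-\epsilon)p}$. The labels might be quantized factor estimates or quantized messages of belief propagation. Call a system *label-based* if $I_{ij}$ depends only on the labels of $i$ and $j$.

**Corollary 1.** *Suppose Assumptions 1–2 hold, $K^2\log n=o(n)$, and $\ell\gtrsim L/\sqrt{np}$. Fix $\delta,\rho_0\in(0,1)$, and let $U,V$ be computed from $D_{(1-\epsilon)p}$. A polynomial-time algorithm returns a system of average length at most $(1+\delta)\ell$ with the following guarantee. With probability $1-e^{-\Omega(n)}$, if $\rho(U,V)\ge\rho_0$, its coverage rate is at least that of every label-based system of average length at most $\ell$, minus $\delta$.*

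**Aside: When Weak Recovery Fails.** Let $m=n$ and $p=d/n$. Let $\pi_\lambda$ have binary observations with $M^*_{ij}=(1+\lambda x_iy_j)/2$, where $x_i,y_j$ are independent uniform signs. These environments belong to Example 1 with $r=2$.

**Proposition 3.** *Let $\lambda\in(0,1)$ satisfy $d\lambda^2<1$. There is $\lambda'\in(0,\lambda)$ such that the following holds for the budget $\ell=\lambda'$. The oracle has expected coverage rate $1$ under $\pi_{\lambda'}$ and at least $1/2$ under $\pi_\lambda$. However, any procedure within the budget whose expected coverage rate tends to $1$ under $\pi_{\lambda'}$ has expected coverage rate at most $1/4+o(1)$ under $\pi_\lambda$.*

## 5. Proof Overview

We prove Theorem 3 first and derive Theorems 1 and 2 from it. Full details are in Appendix A.

If $\operatorname{rank}M^*\le r$ and $U^\top M^*V$ is invertible, then
$$M^*=M^*V\,(U^\top M^*V)^{-1}\,U^\top M^*.\tag{2}$$
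The middle factor can be estimated accurately. The rows of $M^*V$ cannot, because each is seen through few observations with unknown noise. The following lemma gives instead a nearly unbiased estimate of a narrow bump centered at such a row.

Let $\phi$ be a probability density on $\mathbb R^r$ whose Fourier transform is smooth and compactly supported. Write $\phi_a=\phi(\cdot-a)$.

**Lemma 1.** *For all $A,\beta>0$ there are $S,\tau,\eta_0>0$, depending only on $A,\beta,\phi$, with the following property. For any finite list of vectors $\xi_l\in\mathbb R^r$, the function*
$$\nu=\mathbf 1\Big\{\sum_l|\xi_l|^2\le S\Big\}\ \prod_l(1-\xi_l\cdot\nabla)\,\phi$$
*satisfies $\|\nu\|_1\le\tau$. If the $\xi_l$ are independent, with $\sum_l\mathbb E|\xi_l|^2\le A$ and $\sum_l|\mathbb E\xi_l|^2\le\eta_0$, then*
$$\|\mathbb E\nu-\phi_a\|_1\le\beta,\qquad\text{where }a=\sum_l\mathbb E\xi_l.$$

We build one such function for each row and each column, and integrate $f_{ij}$ against them through (2). Averaging over rows and columns gives the exponential concentration in Theorem 3.

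That exponential rate lets us transfer the certificate to posterior draws. For the analysis, generate $M^{(k)}$ for all $1\le k\le T^2+1$, each as a function of $D_{s_k}$ and an independent seed $\omega_k$. Let $\omega_0$ hold any other independent randomness apart from $N$. Set $\mathcal G_k=\sigma(D_{s_k},\omega_0,\dots,\omega_k)$.

**Lemma 2.** *Suppose Assumptions 1–4 hold. Fix $k\ge1$ and let $h\gtrsim L/\sqrt{np}$. If $f$ is a $\mathcal G_{k-1}$-measurable array of $1/h$-Lipschitz functions with values in $[0,1]$, then*
$$\mathbb E\big|F(f,M^{(k)})-F(f,M^*)\big|\to0.$$

*Proof.* Fix small $\delta$ and $\rho_0$. Apply Theorem 3 with $s=s_{k-1}$, with $\epsilon/(T^2+1)$ in place of $\epsilon$, and with $U,V$ from Assumption 3. This gives a bracket $[\underline F,\overline F]$. Both the bracket and $f$ are fixed measurable functions of
$$Z=(D_{s_k},\omega_0,\dots,\omega_{k-1}).$$

Let $P$ and $Q$ be the joint laws when $\theta\sim\pi$ and $\theta\sim\Pi$, using these same functions in both. Under $Q$, the definition of a posterior draw shows that $(Z,M^{(k)})$ and $(Z,M^*)$ have the same law. The first conclusion of Theorem 3 holds for every instance. Hence the event
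$$\mathcal E=\big\{F(f,M^{(k)})\notin[\underline F,\overline F]\big\}$$
has $Q(\mathcal E)\le2Ce^{-cn}$.

This event depends only on the data and the seeds. The data processing inequality gives
$$P(\mathcal E)\le\frac{\mathrm{KL}(P_\pi\|P_\Pi)+\log2}{\log(1/Q(\mathcal E))}\to0.$$

Under $P$, with probability tending to one, the bracket also contains $F(f,M^*)$ and has width at most $2\delta$ whenever $\rho(U,V)\ge\rho_0$. Therefore
$$\limsup\mathbb E\big|F(f,M^{(k)})-F(f,M^*)\big|\le2\delta+\limsup P\big(\rho(U,V)<\rho_0\big).$$
Now let $\delta$ and $\rho_0$ tend to zero. ∎

The test $f$ may depend on $\pi$. In particular, it may be built from the oracle's posterior at an earlier time. This yields the orthogonality described in Section 3.

## 6. Conclusion

Weak recovery suffices for calibrated and optimal uncertainty quantification, even when a typical row has only a few observations and the noise is unknown.

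The results have several limits. They concern the population of entries, and do not give frequentist coverage of each prespecified entry. They assume a known rank and $p\to0$, and the oracle sees a $1-\epsilon$ fraction of the data. The constants are large, and we give no rate in Theorems 1 and 2; the logarithmic lower bound of Xie (2026) for sequence models suggests that convergence can be slow. Finally, we do not claim that Algorithm 1 runs in polynomial time. A natural next question is when the efficient procedure of Corollary 1 already matches the unrestricted oracle.

## References

- Abbe, E., Li, S., and Sly, A. (2020). Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695.
- Armstrong, T., Kolesár, M., and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.
- Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.
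- Bickel, P., Chen, A., and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
- Bordenave, C., Coste, S., and Nadakuditi, R. R. (2020). Detection thresholds in very sparse matrix completion. arXiv:2005.06062.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, Y., Fan, J., Ma, C., and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.
- Farias, V. F., Li, A. A., and Peng, T. (2022). Uncertainty quantification for low-rank matrix completion with heterogeneous and sub-exponential noise. *AISTATS*. arXiv:2110.12046.
- Gui, Y., Barber, R. F., and Ma, C. (2023). Conformalized matrix completion. arXiv:2305.10637.
- Huang, C., and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
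- Matsuda, T. (2026). Empirical Bayes 1-bit matrix completion. arXiv:2605.09509.
- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- Salakhutdinov, R., and Mnih, A. (2008). Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. *ICML*.
- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, B., Weinstein, E. N., and Blei, D. M. (2025). Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
- Xia, D., and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *JRSS-B* 83.
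- Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.
- Zhong, X., Su, C., and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *JRSS-B* 84.
- Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A. Proofs

### A.1 Preliminaries on folds

Fix an instance and rescale so that $L=1$. Then $|M^*_{ij}|\le1$. For $q_k=s+kq\le1/2$, define
$$A^k_{ij}=q^{-1}O_{ij}\,\mathbf 1\{q_{k-1}<t_{ij}\le q_k\}.$$
Let $\mathcal F_k$ be generated by $D_{q_k}$ and any independent randomness. Given $\mathcal F_{k-1}$, the entries of $A^k$ are independent, have second moments at most $2/q$, and have means
$$\bar A^k_{ij}=M^*_{ij}\,\frac{\mathbf 1\{t_{ij}>q_{k-1}\}}{1-q_{k-1}}\in[-2,2].$$
Unconditionally, $\bar A^k-M^*$ has independent centered entries bounded by one. By Lemma 4, with probability at least $1-2e^{-n}$,
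$$\|\bar A^k-M^*\|\le C_0\sqrt n.\tag{3}$$

### A.2 Proof of Theorem 3

Take $L=1$ and use three folds with $q=\epsilon p/3$. Set
$$\beta=\frac\delta{22},\qquad R_0=\frac{\sqrt{\gamma r/\beta}}{\rho_0},\qquad R=2R_0+2,\qquad \eta=\min\Big\{\frac{\rho_0^3}4,\frac{\beta\delta}{7R^2}\Big\}.$$
Choose $\phi$ as in Lemma 1 with mass at least $1-\beta$ in the ball of radius $\eta$. One can normalize and rescale the squared modulus of the Fourier transform of a smooth bump function. The constant $p_0$ is chosen last.

Define
$$a_i=\sqrt p\,V^\top M^{*\top}e_i,\qquad b_j=\sqrt p\,U^\top M^*e_j,\qquad G=\sqrt{p/n}\;U^\top M^*V.$$
When $G$ is invertible, put $x_i=G^{-\top}a_i$ and $y_j=G^{-1}b_j$. Identity (2) then reads $a_i^\top y_j=\sqrt{np}\,M^*_{ij}$.

If $\rho(U,V)\ge\rho_0$, then $\sigma_r(G)\ge\rho_0^3$, and
$$x_i=\sqrt n\,(U^{*\top}U)^{-1}U^{*\top}e_i,\qquad y_j=\sqrt n\,(V^{*\top}V)^{-1}V^{*\top}e_j.$$
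The averages of $|x_i|^2$ and of $|y_j|^2$ are then at most $\gamma r/\rho_0^2$. By Markov's inequality,
$$|x_i|\le R_0\ \text{ and }\ |y_j|\le R_0\quad\text{for all but a }2\beta\text{ fraction of pairs }(i,j).\tag{4}$$

**Step 1: Estimating $G$.** Given $\mathcal F_0$, each entry of $\sqrt{p/n}\,U^\top A^1V$ is a sum of independent terms whose second moments total at most $6/(\epsilon n)$. By (3), the conditional mean of this matrix is within $C_0\sqrt p\le\eta/2$ of $G$. Apply Lemma 3 to each entry with $t=\eta/(2r)$. This gives $\hat G$ with
$$\|\hat G-G\|\le\eta$$
outside an event of probability $Ce^{-cn}$.

If $\sigma_r(\hat G)<\rho_0^3/2$, output $\underline F=0$. This is a valid lower bound, and on the event above it cannot occur when $\rho(U,V)\ge\rho_0$. Otherwise both $\|G^{-1}\|$ and $\|\hat G^{-1}\|$ are at most $4/\rho_0^3\le1/\eta$.

**Step 2: Smoothing.** Let $\chi(x)=\min\{1,(R-|x|)_+\}$, and define
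$$g_{ij}(a,b)=f_{ij}\Big(\frac{a^\top\hat G^{-1}b}{\sqrt{np}}\Big)\,\chi(\hat G^{-\top}a)\,\chi(\hat G^{-1}b)\in[0,1].$$
For families of integrable functions $\nu=(\nu_i)$ and $\nu'=(\nu'_j)$, put
$$\mathcal B(\nu,\nu')=\frac1{mn}\sum_{ij}\iint g_{ij}(a,b)\,\nu_i(a)\,\nu'_j(b)\,da\,db.$$
Let $\Phi=(\phi_{a_i})$ and $\Phi'=(\phi_{b_j})$. We compare $\mathcal B(\Phi,\Phi')$ with $F=F(f,M^*)$.

Suppose $|a-a_i|\le\eta$ and $|b-b_j|\le\eta$. Write $x=\hat G^{-\top}a$ and $y=\hat G^{-1}b$. Then
$$G(y-y_j)=(G-\hat G)y+b-b_j,\qquad \hat G(y-y_j)=(G-\hat G)y_j+b-b_j.$$
Consequently
$$|y-y_j|\le1+\min\{|y|,|y_j|\},\tag{5}$$
and likewise for $x$.

If $|x|,|y|\le R$, then $|x_i|\le2R+1$, and
$$|a^\top y-a_i^\top y_j|=\big|(a-a_i)^\top y+x_i^\top G(y-y_j)\big|\le\eta R+\eta(2R+1)(R+1)\le\beta\delta.$$
So wherever the cutoffs are nonzero, the first factor of $g_{ij}(a,b)$ is within $\beta$ of $f_{ij}(M^*_{ij})$. The excluded pairs $(a,b)$ have mass at most $2\beta$ under $\phi_{a_i}\otimes\phi_{b_j}$. Thus
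$$\mathcal B(\Phi,\Phi')\le F+3\beta.\tag{6}$$

For the pairs in (4), inequality (5) gives $|x|,|y|\le R-1$, so both cutoffs equal one. Hence
$$\rho(U,V)\ge\rho_0\quad\Longrightarrow\quad\mathcal B(\Phi,\Phi')\ge F-5\beta.\tag{7}$$

**Step 3: Deconvolution.** For row $i$, apply Lemma 1, conditionally on $\mathcal F_1$, to the vectors $\xi_l=\sqrt p\,A^2_{il}V^\top e_l$. They satisfy
$$\sum_l\mathbb E|\xi_l|^2\le6r/\epsilon,\qquad\sum_l|\mathbb E\xi_l|^2\le4pr.$$
With accuracy $\beta$, we obtain functions $\nu_i$ with $\|\nu_i\|_1\le\tau$.

The means of these vectors sum to $a_i'=\sqrt p\,V^\top(\bar A^2)^\top e_i$. By (3),
$$\frac1m\sum_i|a_i'-a_i|^2\le\gamma rC_0^2\,p.$$
Also $\|\phi_a-\phi_{a'}\|_1\le\|\nabla\phi\|_1|a-a'|$. For small $p_0$, the functions $\bar\nu_i=\mathbb E[\nu_i\mid\mathcal F_1]$ therefore satisfy
$$\frac1m\sum_i\|\bar\nu_i-\phi_{a_i}\|_1\le2\beta.\tag{8}$$

For column $j$, use the vectors $\sqrt p\,A^3_{lj}U^\top e_l$ and the finer accuracy $\beta/\tau$. We obtain $\nu'_j$ with $\|\nu'_j\|_1\le\tau'$. In the same way, $\bar\nu'_j=\mathbb E[\nu'_j\mid\mathcal F_2]$ satisfies
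$$\frac1n\sum_j\|\bar\nu'_j-\phi_{b_j}\|_1\le2\beta/\tau.\tag{9}$$

**Step 4: Concentration.** Outside an event of probability $Ce^{-cn}$, the following four bounds hold.

- Given $\mathcal F_2$, the quantity $\mathcal B(\nu,\nu')$ is an average of $n$ independent terms bounded by $\tau\tau'$. Hoeffding's inequality gives $|\mathcal B(\nu,\nu')-\mathcal B(\nu,\bar\nu')|\le\beta$.
- By (9), $|\mathcal B(\nu,\bar\nu')-\mathcal B(\nu,\Phi')|\le2\beta$.
- Given $\mathcal F_1$, the quantity $\mathcal B(\nu,\Phi')$ is an average of $m$ independent terms bounded by $\tau$. Hence $|\mathcal B(\nu,\Phi')-\mathcal B(\bar\nu,\Phi')|\le\beta$.
- By (8), $|\mathcal B(\bar\nu,\Phi')-\mathcal B(\Phi,\Phi')|\le2\beta$.

Let $\hat F$ be a numerical approximation of $\mathcal B(\nu,\nu')$ with error at most $\beta$. Then $|\hat F-\mathcal B(\Phi,\Phi')|\le7\beta$. Output $\underline F=\hat F-10\beta$. Both conclusions follow from (6) and (7).

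**Running time.** The $g_{ij}$ are bounded and Lipschitz, with constants independent of $n$ and $p$. By the remark after the proof of Lemma 1, each $\nu_i$ and $\nu'_j$ is a known translate of a function in a fixed bounded subset of the Schwartz space. A quadrature rule of fixed size therefore achieves error $\beta$. Its weights come from a fixed number of evaluations of the Fourier transforms, which are explicit products. The total cost is $O(mn)$, and $\underline F$ is affine in $f$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal H=L^2(\mathbb R)^{m\times n}$, with the inner product averaged over entries. Identify an array $\mu$ of probability measures with the element
$$x\mapsto h^{-1/2}\mu_{ij}([x,x+h]).$$
Such elements have norm at most one and nonnegative inner products. Let $z(M)$ be the array of point masses at the entries of $M$. Then
$$\langle\mu,z(M)\rangle=F(f,M),\qquad f_{ij}(y)=\int\Big(1-\frac{|y-y'|}h\Big)_+\mu_{ij}(dy').\tag{10}$$
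These $f_{ij}$ are $1/h$-Lipschitz and take values in $[0,1]$.

Put $z^*=z(M^*)$, $z_k=z(M^{(k)})$, and $\mu_k=\mathbb E[z^*\mid\mathcal G_k]$. Because the seeds are independent, $\mu_k$ is the oracle's posterior given $D_{s_k}$. The error $\Delta_k=z_k-\mu_k$ is $\mathcal G_k$-measurable, and $\|\Delta_k\|_{\mathcal H}^2\le2$.

For $l<k$, apply Lemma 2 through (10) to $z_l$ and to $\mu_l$. This gives
$$\mathbb E\langle\Delta_l,\Delta_k\rangle=\mathbb E\langle z_l-\mu_l,\ z_k-z^*\rangle\to0.$$
For each value of $N$, it follows that
$$\limsup\mathbb E\Big\|\frac1T\sum_{k=N-T+1}^N\Delta_k\Big\|_{\mathcal H}^2\le\frac2T.$$

Next, $(\mu_k)$ is a martingale, so $v_k=\mathbb E\|\mu_k\|_{\mathcal H}^2$ is nondecreasing and lies in $[0,1]$. Fix $o\in\{0,1\}$. For each value of $N$ and each $k$ in its window,
$$\mathbb E\|\mu_k-\mu_{N+o}\|_{\mathcal H}^2=v_{N+o}-v_k\le v_{N+o}-v_{N-T+o}.$$
The right side telescopes over $N\in\{T,\dots,T^2\}$, so its average is at most $1/T$.

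Finally,
$$\hat\mu-\mu_{N+o}=\frac1T\sum_k\Delta_k+\frac1T\sum_k(\mu_k-\mu_{N+o}).$$
The inequalities of Jensen and Minkowski give
$$\limsup\mathbb E\|\hat\mu-\mu_{N+o}\|_{\mathcal H}^2\le\frac{(\sqrt2+1)^2}T\le\frac6T.\tag{11}$$
The case $o=0$ is the theorem. ∎

### A.4 Proof of Theorem 2

**(a)** Write $I_{ij}=[l_{ij},u_{ij}]$. Let $\psi\in\mathcal H$ have entries $h^{-1/2}\mathbf 1_{[l_{ij}-h,u_{ij}]}$. Then $\langle\psi,z(M)\rangle=F(f^I,M)$, with $f^I$ as in (1). Since $w\le1/4$,
$$\|\psi\|_{\mathcal H}^2\le\frac{\ell+3h}h\le\frac2w.$$

For each value of $N$, the array $\psi$ is $\mathcal G_N$-measurable. Lemma 2 shows that $X=\langle\psi,z^*-z_{N+1}\rangle$ tends to zero in $L^1$. So does
$$X-\mathbb E[X\mid\mathcal G_{N+1}]=\langle\psi,z^*-\mu_{N+1}\rangle.$$
Using (11) with $o=1$, we obtain
$$\limsup\mathbb E|\langle\psi,z^*-\hat\mu\rangle|\le\sqrt{\frac2w\cdot\frac6T}=\sqrt{12}\,w.$$
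Both claims now follow from
$$\operatorname{cov}(I)\le\langle\psi,z^*\rangle\le\operatorname{cov}(I^+),\qquad\hat c(I)\le\langle\psi,\hat\mu\rangle\le\hat c(I^+).$$

**(b)** Shrinking the longest intervals gives $\operatorname{len}(\hat I)\le(1-4w)(1+4w)\ell\le\ell$. It reduces the coverage rate by at most $4w+1/(mn)$.

The system $(I^\circ)^+$ is feasible in the definition of $J$, so $\hat c((I^\circ)^+)\le\hat c(J)$. Therefore
$$\operatorname{cov}(I^\circ)-\operatorname{cov}(\hat I)\le\big[\operatorname{cov}(I^\circ)-\hat c((I^\circ)^+)\big]+\big[\hat c(J)-\operatorname{cov}(J^+)\big]+4w+\frac1{mn}.$$
Apply (a) to $I^\circ$ and to $J$, and use $2\sqrt{12}+4<11$. ∎

### A.5 Proof of Corollary 1

Let $h=\delta\ell/4$. Consider label-based systems with endpoints in $h\mathbb Z\cap[-L-h,L+h]$ and average length at most $\ell+2h$. There are $\exp(O(K^2\log n))=e^{o(n)}$ such candidates. By a union bound, Theorem 3 holds for all the corresponding $f^I$ at once, after decreasing its parameter $\delta$ by a constant factor if needed.

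Choose the candidate $J$ that maximizes $\underline F(f^J)$, and return $J^+$. The objective is additive over pairs of labels. Total lengths are polynomially bounded integer multiples of $h$. Dynamic programming therefore finds $J$ in polynomial time.

Any label-based $I$ with $\operatorname{len}(I)\le\ell$ can be clipped to $[-L,L]$ and rounded outward to a candidate $I'$ without losing coverage. Then
$$\operatorname{cov}(J^+)\ge\underline F(f^J)\ge\underline F(f^{I'})\ge\operatorname{cov}(I)-\delta.\qquad∎$$

### A.6 Proof of Proposition 1

If $\Pi\ge\alpha\pi'$ as measures, then
$$\mathrm{KL}(P_\pi\|P_\Pi)\le\mathrm{KL}(P_\pi\|P_{\pi'})+\log(1/\alpha).\tag{12}$$

**Example 1.** The admissible kernels form a subset of the separable space $L^1([0,1]^2\times\mathbb Z)$. Choose a dense sequence $W_k$ of admissible kernels. These can be block models, since block averaging preserves both the rank and the moment constraints.

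Let $g$ be a symmetric two-sided geometric distribution with second moment at most $L^2$. Since $g$ has mean zero, the kernel
$$W_{k,l}=(1-1/l)W_k+g/l$$
is admissible. Let $\Pi$ give weight $2^{1-k-l}$ to its environment, for $k\ge1$ and $l\ge2$.

Given $W$, pass to a subsequence with $W_k\to W$ almost everywhere. For $o\in\mathbb Z$,
$$-\log W_{k,l}(o\mid x,y)\le\log l+C(1+|o|),$$
and the right side is integrable under $W$. This also shows that $W$ has finite average entropy. The reverse Fatou lemma yields
$$\limsup_k\iint\mathrm{KL}(W\|W_{k,l})\le\iint\mathrm{KL}\big(W\,\|\,(1-1/l)W+g/l\big)\le-\log(1-1/l).$$

Revealing the latent positions can only increase divergence. By (12),
$$\mathrm{KL}(P_\pi\|P_\Pi)\le mnp\iint\mathrm{KL}(W\|W_{k,l})+(k+l)\log2.$$
Since $np=O(1)$, we may divide by $n$, let $n\to\infty$, and take the infimum over $k,l$ to obtain zero.

**Example 2.** Choose $r$ rows of the matrix that span maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus the matrix equals $XY^\top$, where the entries of $X$ and $Y$ are bounded by a known constant.

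Put $\kappa=np/n^{2/r}\to0$ and $\eta=n^{-1/r}\kappa^{-1/4}$. Since $np\gtrsim1$, we have $\eta\to0$. Round the factors to a grid of mesh $\eta$. This changes each matrix entry by $O(\eta)$, and the grid has $K=O(n\kappa^{r/4})=o(n)$ points.

Under $\Pi$, draw Dirichlet$(1,\dots,1)$ weights on the grid and sample the row factors from them. Do the same independently for the columns. Condition on all entries lying in a slightly larger compact interval.

Before conditioning, each histogram of row or column factors has probability at least $\binom{n+K}K^{-1}=e^{-o(n)}$, and its arrangements are equally likely. The rounded matrix satisfies the condition for large $n$. Hence $\Pi\ge e^{-o(n)}\pi'$, where $\pi'$ shuffles the rounded matrix.

Rounding costs $O(\eta^2)$ in divergence for each observed entry. Revealing the permutations gives
$$\mathrm{KL}(P_\pi\|P_{\pi'})=O(mnp\,\eta^2)=O(n\sqrt\kappa).$$
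Now apply (12).

**Example 3.** Repeat the construction of Example 1 for densities on the cube, with $g$ uniform. This gives a countable family that approximates every bounded density in divergence. Let $\Pi$ mix over pairs from this family with fixed positive weights. If $(\varphi_1,\varphi_2)$ is the true pair and $\pi'$ corresponds to $(\varphi_1',\varphi_2')$, data processing gives
$$\mathrm{KL}(P_\pi\|P_{\pi'})\le m\,\mathrm{KL}(\varphi_1\|\varphi_1')+n\,\mathrm{KL}(\varphi_2\|\varphi_2').$$
Again (12) completes the proof. ∎

### A.7 Proof of Proposition 2

Take $L=1$. Both constructions use only $D_{p/2}$.

**(i)** Let $A_{ij}=(2/p)O_{ij}\mathbf 1\{t_{ij}\le p/2\}$. For unit vectors $u,v$, the sum $u^\top Av$ has mean $u^\top M^*v$. The second moments of its terms total at most $2/p$.

Apply Lemma 3 with $t=5\sqrt{n/p}$ to all pairs from $1/4$-nets of the two spheres. There are at most $81^n$ pairs, and each estimate fails with probability at most $2e^{-25n/4}$. So all estimates are accurate with probability tending to one.

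Choose any $\hat M$ that agrees with all the estimates to within $t$. The spectral norm is at most twice the maximum over the nets, so
$$\|\hat M-M^*\|\le4t\le\sigma_{\min}/3.$$
Let $U,V$ be the top $r$ singular vectors of $\hat M$. Then
$$\|(I_m-U^*U^{*\top})U\|\le\frac{\|\hat M-M^*\|}{\sigma_r(\hat M)}\le\frac12,$$
and likewise for $V$. Thus $\rho(U,V)\ge\sqrt3/2$.

**(ii)** Use $2r$ folds as in Section A.1, with $s=0$ and $q=p/(4r)$. Define
$$u_1=\frac{\mathbf 1}{\sqrt m},\qquad v_k=\frac{(A^{2k-1})^\top u_k}{\sqrt{mn}},\qquad u_{k+1}=\frac{A^{2k}v_k}{\sqrt{mn}}.$$
If $v$ is determined by earlier folds, then $\zeta=(A^k-\bar A^k)v/\sqrt{mn}$ satisfies, conditionally on those folds,
$$\mathbb E|\zeta|^2\le\frac{2|v|^2}{qm},\qquad\mathbb E|U^{*\top}\zeta|^2\le\frac{2r|v|^2}{qmn}.$$
The same bounds hold for the transposed steps, with $V^*$ in place of $U^*$.

Let $\Lambda=\Sigma^*/\sqrt{mn}$, so that $\|\Lambda\|\le1$. Since $qm\gtrsim1$, induction and (3) give $|u_k|,|v_k|=O_P(1)$ and
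$$U^{*\top}u_k=\Lambda^{2k-2}U^{*\top}u_1+o_P(1),\qquad V^{*\top}v_k=\Lambda^{2k-1}U^{*\top}u_1+o_P(1).$$

For $k=1,\dots,r$, the leading terms form two Vandermonde matrices with rescaled rows. By hypothesis, their entries are bounded and their determinants are bounded away from zero. Their smallest singular values are therefore bounded below.

Let $U$ be an orthonormal basis for the span of $u_1,\dots,u_r$. Then
$$\sigma_r(U^{*\top}U)\ge\frac{\sigma_r\big(U^{*\top}[u_1,\dots,u_r]\big)}{\|[u_1,\dots,u_r]\|}.$$
The same argument applies to $V$. Finally, $\sigma_{\min}/\sqrt{n/p}\gtrsim\sqrt{mp}\gtrsim1$. ∎

### A.8 Proof of Proposition 3

Under $\pi_{\lambda'}$, the oracle uses the interval $H=[\frac{1-\lambda'}2,\frac{1+\lambda'}2]$ for every entry. Under $\pi_\lambda$, it uses the point $\frac{1+\lambda}2$.

Write $P_\lambda$ for the law of the data, and let $S,S'$ be independent sums of $n$ uniform signs. Expanding the squared likelihood ratio with independent copies $x',y'$ gives
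$$1+\chi^2(P_\lambda\|P_0)=\mathbb E\prod_{ij}(1+p\lambda^2x_ix_i'y_jy_j')\le\mathbb Ee^{p\lambda^2SS'}\le\mathbb Ee^{np^2\lambda^4S^2/2}\le(1-d^2\lambda^4)^{-1/2}.$$
The last two steps use $\mathbb Ee^{tS}\le e^{nt^2/2}$, the second time after writing $e^{aS^2/2}$ as a Gaussian moment generating function.

Let $Y$ be the fraction of the procedure's intervals that miss $H$. By hypothesis, $\mathbb E_{\lambda'}Y\to0$. Hence
$$\mathbb E_0Y\le\sqrt{\chi^2(P_{\lambda'}\|P_0)}+o(1),\qquad\mathbb E_\lambda Y\le\sqrt{\big(1+\chi^2(P_\lambda\|P_0)\big)\,\mathbb E_0Y}.$$

Under $\pi_\lambda$, an interval that meets $H$ and covers its entry has length at least $(\lambda-\lambda')/2$. The budget therefore implies
$$\operatorname{cov}\le Y+\frac{2\lambda'}{\lambda-\lambda'}.$$
For small enough $\lambda'$, depending only on $d$ and $\lambda$, the right side has expectation at most $1/4+o(1)$. ∎

## Appendix B. Technical Lemmas

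**Lemma 3 (Catoni, 2012).** *Let $Z_l$ be independent with $\sum_l\mathbb EZ_l^2\le v$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For $t>0$ and $\lambda=t/v$,*
$$\mathbb P\Big(\Big|\lambda^{-1}\sum_l\psi(\lambda Z_l)-\sum_l\mathbb EZ_l\Big|>t\Big)\le2e^{-t^2/(2v)}.$$

*Proof.* Since $e^{\pm\psi(x)}\le1\pm x+x^2/2$,
$$\mathbb E\exp\Big(\pm\sum_l\psi(\lambda Z_l)\Big)\le\exp\Big(\pm\lambda\sum_l\mathbb EZ_l+\frac{\lambda^2v}2\Big).$$
Apply Markov's inequality. ∎

**Lemma 4 (Vershynin, 2018, Theorem 4.4.5).** *There is an absolute constant $C_0$ with the following property. An $m\times n$ matrix with $m\le n$ and independent centered entries in $[-1,1]$ has spectral norm at most $C_0\sqrt n$, with probability at least $1-2e^{-n}$.*

### B.1 Proof of Lemma 1

Use the convention $\hat\phi(z)=\int e^{\mathrm iz\cdot x}\phi(x)\,dx$. For an entire function $H$ on $\mathbb C^r$, let $\mathcal TH$ be the function with Fourier transform $\hat\phi H$. Multiplying $H$ by $e^{\mathrm iz\cdot a}$, for real $a$, translates $\mathcal TH$ by $a$.

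Choose a centered open ball $B\subset\mathbb C^r$, of radius $\varrho$, that contains the support of $\hat\phi$. By Cauchy–Schwarz and Plancherel, $\|\mathcal TH\|_1$ is at most a constant times the Sobolev norm of order $r$ of $\hat\phi H$. Interior estimates for holomorphic functions bound the derivatives of $H$ on that support by its $L^2(B)$ norm. Therefore
$$\|\mathcal TH\|_1^2\le\frac{C_\phi}{\operatorname{vol}B}\int_B|H|^2.\tag{13}$$

Let $Z(z)=\prod_l(1+\mathrm iz\cdot\xi_l)$ and
$$\nu^0=\mathcal TZ=\prod_l(1-\xi_l\cdot\nabla)\phi.$$
For $z\in B$, put $w_l=\mathrm iz\cdot\mathbb E\xi_l$.

**Mean.** By independence,
$$e^{-\mathrm iz\cdot a}\,\mathbb EZ(z)=\prod_l(1+w_l)e^{-w_l}.$$
Take $\varrho^2\eta_0\le1$. For $|w|\le1$, the power series gives $|(1+w)e^{-w}-1|\le|w|^2$. So the product is within $e^{\varrho^2\eta_0}-1$ of one throughout $B$. By (13),
$$\|\mathbb E\nu^0-\phi_a\|_1\le\sqrt{C_\phi}\,\big(e^{\varrho^2\eta_0}-1\big).\tag{14}$$

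**Second moment.** We have
$$\mathbb E|1+\mathrm iz\cdot\xi_l|^2\le1+2\operatorname{Re}w_l+\varrho^2\mathbb E|\xi_l|^2\le\exp\big(2\operatorname{Re}w_l+\varrho^2\mathbb E|\xi_l|^2\big).$$
Multiplying over $l$ gives $\mathbb E|e^{-\mathrm iz\cdot a}Z(z)|^2\le e^{\varrho^2A}$. By (13),
$$\mathbb E\|\nu^0\|_1^2\le C_\phi e^{\varrho^2A}.\tag{15}$$

**Truncation.** The proof of (15) did not use the condition on the means. Applied to deterministic vectors, it shows that $\|\nu\|_1\le\tau:=(C_\phi e^{\varrho^2S})^{1/2}$ always. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb E\|\nu-\nu^0\|_1\le\big(C_\phi e^{\varrho^2A}A/S\big)^{1/2}.\tag{16}$$
Choose $\eta_0$ small and $S$ large, so that (14) and (16) are each at most $\beta/2$. ∎

*Remark.* When $\sum_l|\xi_l|^2\le S$, the function $e^{-\mathrm iz\cdot\sum_l\xi_l}Z(z)$ is bounded by $e^{\varrho^2S/2}$ on $B$. Each of its derivatives is then uniformly bounded on the support of $\hat\phi$. Thus $\nu(\cdot+\sum_l\xi_l)$ lies in a fixed bounded subset of the Schwartz space, as used in Section A.2.
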